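# Optimality of Linear Models in Distributionally Robust Model Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a linear system with random inputs is better approximated by a nonlinear reduced model than by a linear one. Every time-varying model with a continuous state update is admitted, and the input distribution is chosen after the model. We first consider white inputs whose covariance lies in a Gelbrich ball, and prove that linear time-invariant models are exactly optimal at every order. We then consider white inputs within Wasserstein distance $\rho$ per sample of Gaussian noise with covariance $\bar Q$. Here a linear model of order $O(\kappa^2r/\epsilon^2)$, where $\kappa=1+\sqrt{\operatorname{Tr}\bar Q}/\rho$, is within a factor $1+\epsilon$ of every nonlinear model of order $r$. A polynomial dependence on $\kappa$ is necessary. Finally, for independent and identically distributed inputs, one nonlinear state achieves arbitrarily small error. Linear models cannot distinguish these three input classes. The main tool is a causal version of the partition behind Gromov's waist theorem.

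## I. Introduction

A reduced model summarizes the past input of a large system in a few real numbers. When the system is linear and the criterion is the mean-square error under white noise, the reduced model is usually taken to be linear too. This choice needs justification, since a nonlinear map can pack many digits into one state. We show that robustness to the input distribution supplies the justification.

*Literature review.* Mean-square reduction within linear models is the classical $H_2$ problem [2]. Liu, Kawano, Dou and Cao [1] introduced its distributionally robust form, a Stackelberg game between a linear model and an input law in a Wasserstein ball. They replaced the ball by a Gelbrich ball of covariances and proposed semidefinite upper bounds. In distributionally robust LQG control, linear policies are optimal among all policies [3], but that result places no limit on the order.

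Nonlinear reduced models are now widely studied [4]. Lower bounds for them typically restrict the maps, for example to polynomial decoders [5], or concern the worst single input. For the latter, the Borsuk–Ulam argument of DeVore, Howard and Micchelli [6] gives a Hankel singular value as a lower bound. That argument does not control an average error, because topological obstructions can be confined to sets of small probability [7].

The closest antecedent of our first theorem is due to Baratchart and Seyfert [8]; see also [9]. They expressed the scalar $H_2$ rational approximation error as a max–min of a Hankel operator over symmetric sets. In the scalar complex case, their formula plays the role of Lemma 4.1 below. We also use Hankel-norm approximation [10], [11], its weighted form [12], and Gromov's method of convex partitions [13]–[15]. To our knowledge, the optimality of linear reduced models among all continuous ones has not been established for a mean-square criterion.

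*Contribution.* We study the game of [1] with the linearity restriction removed. We determine its value under covariance ambiguity and under independent inputs. Under Wasserstein ambiguity of the input process, we bound the value by linear values, with constants that do not depend on the system. All results allow multiple inputs and outputs, and none requires smoothness, a Lipschitz bound or stability of the nonlinear model.

*Organization.* Section II formulates the game and Section III states the results. Section IV constructs the worst-case inputs. Section V gives examples and Section VI concludes. Proofs are in the appendices.

*Notation.* We write $|\cdot|$ for Euclidean and $\ell^2$ norms, $\|\cdot\|$ for the operator norm, and $\mathbb S^m_+$ for the positive semidefinite matrices. The Gelbrich distance is given by
$$d_G(Q,\bar Q)^2=\operatorname{Tr}\big(Q+\bar Q-2(\bar Q^{1/2}Q\bar Q^{1/2})^{1/2}\big).$$
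The 2-Wasserstein distance $\mathcal W_2$ between centered laws is at least the Gelbrich distance between their covariances, with equality for Gaussian laws [16]. Taking mixtures shows that $d_G(\cdot,\bar Q)^2$ is convex.

## II. Distributionally Robust Reduction with Nonlinear Models

Consider the real system
$$\Sigma:\quad x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t,\qquad x_0=0,$$
with $u_t\in\mathbb R^m$ and $A$ asymptotically stable. Put $G_j=CA^{j-1}B$. A *model of order* $r\ge1$ is
$$\hat\Sigma:\quad \hat x_{t+1}=f_t(\hat x_t,u_t),\qquad \hat y_t=h_t(\hat x_t,u_t),\qquad \hat x_t\in\mathbb R^r,$$
with a fixed initial state, continuous $f_t$ and Borel $h_t$. Let $\mathcal M_r$ be the set of these models. Let $\mathcal L_r\subset\mathcal M_r$ consist of the asymptotically stable linear time-invariant models $(\hat A,\hat B,\hat C)$ started at zero.

The error of a model, and the value of the game for an input class $\mathcal U$, are
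$$J(\hat\Sigma,u)=\limsup_{N\to\infty}\frac1N\sum_{t<N}\mathbb E|y_t-\hat y_t|^2,\qquad \nu_r(\mathcal U)=\inf_{\hat\Sigma\in\mathcal M_r}\ \sup_{u\in\mathcal U}J(\hat\Sigma,u).$$

Inputs are centered and square integrable. As in system identification [17], correlations are averaged over time:
$$R_N(\ell)=\frac1N\sum_{t<N}\mathbb E[u_{t+\ell}u_t^\top].$$
An input is *white* if $R_N(\ell)\to0$ for each $\ell\ge1$. Throughout, $\mathcal Q\subset\mathbb S_+^m$ is compact, convex and contains a positive definite matrix, and $\tau=\max_{Q\in\mathcal Q}\operatorname{Tr}Q$. Let $\mathcal U(\mathcal Q)$ be the class of white inputs with $\operatorname{dist}(R_N(0),\mathcal Q)\to0$.

For a model in $\mathcal L_k$ with Markov parameters $\hat G_j$, put $M=\sum_{j\geq 1}(G_j-\hat G_j)^\top(G_j-\hat G_j)$. On $\mathcal U(\mathcal Q)$ we have $J\le\max_{Q\in\mathcal Q}\operatorname{Tr}(MQ)$. To see this, truncate the impulse response, expand the square, and bound the tail by Young's inequality. An i.i.d. Gaussian input attains the bound. The value of the linear game is therefore
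$$\gamma_k(\mathcal Q)=\inf_{\hat\Sigma\in\mathcal L_k}\ \max_{Q\in\mathcal Q}\operatorname{Tr}(MQ).$$

Now fix $\bar Q\succeq0$ and $\rho>0$, and let $\mathbb G=\{Q\succeq0:d_G(Q,\bar Q)\le\rho\}$. We consider three classes.

- $\mathcal U_{\rm iid}$ consists of the i.i.d. inputs whose law is within $\mathcal W_2$-distance $\rho$ of $\mathcal N(0,\bar Q)$. This is the class of [1].
- $\mathcal U_W$ consists of the white inputs that can be coupled with an i.i.d. $\mathcal N(0,\bar Q)$ sequence $w$ so that $\limsup_N\frac1N\sum_{t<N}\mathbb E|u_t-w_t|^2\le\rho^2$.
- $\mathcal U_G=\mathcal U(\mathbb G)$.

We have $\mathcal U_{\rm iid}\subset\mathcal U_W\subset\mathcal U_G$. The second inclusion is Gelbrich's inequality applied at a uniformly random time. Every i.i.d. $\mathcal N(0,Q)$ input with $Q\in\mathbb G$ belongs to $\mathcal U_{\rm iid}$. Hence all three classes have the same linear value, which we write as $\gamma_k=\gamma_k(\mathbb G)$. Set
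$$\kappa=1+\sqrt{\operatorname{Tr}\bar Q}/\rho .$$
For $\mathcal Q=\mathbb G$, the triangle inequality gives $\tau\le\kappa^2\rho^2$.

**Problem 2.1.** For each input class, compare the value $\nu_r$ with the linear values $\gamma_k$.

## III. Main Results

### A. Covariance Ambiguity

If only second-order information is available, neither nonlinearity nor time variation helps.

**Theorem 3.1.** *For every $\Sigma$, $\mathcal Q$ and $r$,*
$$\nu_r(\mathcal U(\mathcal Q))=\gamma_r(\mathcal Q).$$
*In particular, $\nu_r(\mathcal U_G)=\gamma_r$. Moreover, for each $\epsilon>0$ there is a constant $R$ such that every model in $\mathcal M_r$ has $J\ge\gamma_r(\mathcal Q)-\epsilon$ for some $u\in\mathcal U(\mathcal Q)$ with $|u_t|\le R$ for all $t$.*

*Proof.* See Appendix B.

For $\mathcal Q=\{I\}$, the theorem says that the optimal squared $H_2$ error is the best guarantee that any continuous $r$-state model can give for white inputs of unit covariance.

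### B. Wasserstein Ambiguity

The inputs used for Theorem 3.1 may be far from Gaussian. The next theorem shows that a small perturbation of Gaussian noise already forces nearly the full error of a larger linear model.

**Theorem 3.2.** *For every $\Sigma$, $\bar Q$, $\rho>0$ and $r$,*
$$\kappa^{-2}\gamma_r\le\nu_r(\mathcal U_W)\le\gamma_r. \tag{1}$$
*For every $k\ge2r$, with $\delta=r/(k+1)$,*
$$\nu_r(\mathcal U_W)\ \ge\ \frac{1-2\delta}{(1+2\kappa\sqrt\delta)^2}\,\gamma_k. \tag{2}$$
*Inequality (2) remains true if the inputs must also have exactly uncorrelated samples with a common covariance.*

*Proof.* See Appendix D.

**Corollary 3.3.** *If $0<\epsilon<1$ and $k+1\ge36\kappa^2r/\epsilon^2$, then $\nu_r(\mathcal U_W)\ge(1-\epsilon)\gamma_k$.*

*Proof.* The factor in (2) is at least $(1-\epsilon/18)(1+\epsilon/3)^{-2}\ge1-\epsilon$. ∎

Thus one nonlinear state is worth a bounded number of linear states. The bound depends only on the accuracy and on the radius relative to the input power. The dependence on the radius cannot be removed.

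**Proposition 3.4.** *There is an absolute constant $c$ with the following property. For every integer $d\ge1$ and every $\kappa\ge2$, there are an instance with this $\kappa$ and an order $r$ such that $\gamma_{dr}>0$ and*
$$\nu_r(\mathcal U_W)\le c\,d^3\kappa^{-2}\gamma_{dr}.$$

*Proof.* See Appendix E.

The case $d=1$ shows that the factor $\kappa^{-2}$ in (1) is sharp up to a constant. The proposition also shows that $k/r$ in Corollary 3.3 must grow at least like $\kappa^{2/3}$. We do not determine the optimal exponent.

### C. Independent Inputs

**Theorem 3.5.** *For every $\Sigma$, $\bar Q$ and $\rho$, we have $\nu_1(\mathcal U_{\rm iid})=0$.*

*Proof.* See Appendix F.

The model in the proof stores quantized inputs in one number and moves its thresholds periodically. An i.i.d. input cannot follow the thresholds. So the equivalence of Wasserstein and Gelbrich ambiguity in [1] is specific to linear models: without linearity, the two values are $0$ and $\gamma_r$.

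## IV. Construction of Worst-Case Inputs

Let $\Gamma$ be the Hankel operator on $\ell^2$ defined by
$$(\Gamma v)_i=\sum_{j\ge0}G_{i+j+1}v_j,\qquad i\ge0.$$
A *pulse* is a vector $v=(v_0,\dots,v_{L-1})\in\mathbb R^q$, where $q=mL$, extended by zeros. Let $I_sv$ be the input equal to $v_j$ at time $s-1-j$ and zero elsewhere. It contributes $(\Gamma v)_i$ to $y_{s+i}$. Define $H\in\mathbb S_+^q$ by $v^\top Hv=|\Gamma v|^2$. For an integer $L'$, define $H'$ by
$$v^\top H'v=\sum_{i<L'}|(\Gamma v)_i|^2 .$$
Then $H'\preceq H$, and $H'\to H$ as $L'\to\infty$.

For a matrix $Z$ with $m\times m$ blocks, put $S_\ell(Z)=\sum_iZ_{i+\ell,i}$. Call $Z\in\mathbb S^q_+$ *$Q$-white* if $S_0(Z)=Q$ and $S_\ell(Z)=0$ for $1\le\ell<L$. If the pulses $v^s$ are independent and centered with such a covariance, then $\sum_{s\in\mathbb Z}I_sv^s$ has uncorrelated samples of covariance $Q$.

The first lemma turns a lower bound for linear models into a distribution of pulses.

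**Lemma 4.1.** *Let $0<\gamma<\gamma_k(\mathcal Q)$. The following holds for all sufficiently large $L$. Let $\mathcal X\subset\mathbb S_+^q\setminus\{0\}$ be compact and convex, and suppose that every $(k+1)$-dimensional subspace of $\mathbb R^q$ contains the range of a member of $\mathcal X$. Then there are a positive multiple $X$ of a member of $\mathcal X$, a matrix $Q\in\mathcal Q$ and a $Q$-white $Z$ such that*
$$X\preceq Z,\qquad \operatorname{Tr}(HX)=\gamma .$$

*Proof.* See Appendix A.

For Theorem 3.1, the pulses can be separated by pauses. An input close to Gaussian noise instead needs overlapping pulses, one ending at each time, and changing one pulse affects how the model processes the others. The next lemma handles all of them together.

**Lemma 4.2 (causal partition).** *Fix a model in $\mathcal M_r$, a deterministic input $\eta$, a matrix $X\in\mathbb S^q_+$ with $q>r$, and $\epsilon>0$. Let $g_L,\dots,g_{N_1}$ be independent $\mathcal N(0,I_q)$ vectors. There are finite $\sigma$-algebras $\mathcal F_L\supset\mathcal F_{L+1}\supset\cdots$, trivial from index $N_1+1$ on, with the following properties. Write $b_s=\mathbb E[g_s\mid\mathcal F_s]$.*

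1. *Up to null sets, the atoms of $\mathcal F_s$ have the form $\{g_j\in K_j\text{ for }s\le j\le N_1\}$, with each $K_j$ open and convex.*
2. *$\mathbb E|g_s-b_s|^2\le r+\epsilon$ for $L\le s\le N_1$.*
3. *Under the input $\eta+\sum_sI_sX^{1/2}b_s$, the state $\hat x_t$ is $\mathcal F_{t+1}$-measurable for every $t\ge L$.*

*Proof.* See Appendix C.

In words, after about $r$ units of variance are removed from each $g_s$, the state is a function only of the pulses that have not yet ended. Algorithm 1 uses this to generate the input on one frame of $N$ steps, relabelled $0,\dots,N-1$.

> **Algorithm 1: One frame of the Wasserstein input**
>
> **Require:** the model and its current state; $0\preceq X\preceq Z$ with $Z$ $Q$-white; integers $L'$ and $N\ge L+L'$; $\epsilon\in(0,1)$.
>
> **Step 1.** Draw independent $g_s,g_s'\sim\mathcal N(0,I_q)$. Let $\bar u$ be the restriction to the frame of $\sum_{s\in\mathbb Z}I_s\big(X^{1/2}g_s+(Z-X)^{1/2}g'_s\big)$. With $N_1=N-L'$, write $\bar u=\eta+\sum_{s=L}^{N_1}I_sX^{1/2}g_s$.
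>
> **Step 2.** Let $\eta'$ be the conditional expectation of $\eta$ given a finite partition of its range, chosen so that $\mathbb E|\eta-\eta'|^2\le\epsilon$.
>
> **Step 3.** Apply Lemma 4.2 to the realized $\eta'$, and set $u'=\eta'+\sum_{s=L}^{N_1}I_sX^{1/2}b_s$.
>
> **Step 4.** Let $\Delta$ be the covariance of $\bar u-u'\in\mathbb R^{mN}$. Using an independent coin, apply $u=u'$ with probability $1-\epsilon$. Otherwise apply $u=u'+\epsilon^{-1/2}\Delta^{1/2}\zeta$, where $\zeta$ is a fresh vector of independent fair signs.

## V. Examples

Let $y_t=u_{t-2}$, $\mathcal Q=\{1\}$ and $r=1$. The model $b/(z-a)$ has error $1-2ab+b^2/(1-a^2)$, whose minimum is $3/4$. Now consider the periodic model that stores each even-time input, outputs it two steps later, and outputs zero at odd times. Its error is $1/2$ for i.i.d. inputs. For the white input that vanishes at even times and takes independent values $\pm\sqrt2$ at odd times, its error is $1$. Theorem 3.1 shows that no continuous one-state model can guarantee less than $3/4$. The example also shows that the time average in the definition of whiteness is needed for exact equality.

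Next let $y_t=u_{t-n}$ and $\bar Q=1$. For a model in $\mathcal L_k$, the leading $n\times n$ Hankel matrix of the error is a permutation matrix minus a matrix of rank at most $k$. Its squared Frobenius norm is at least $n-k$, and each Markov parameter occurs at most $n$ times. Hence $\gamma_k\ge(1+\rho)^2(1-k/n)$. Taking $k=\lfloor\sqrt n\rfloor$ in (2) gives, for fixed $r$ and any $\rho>0$,
$$\lim_{n\to\infty}\nu_r(\mathcal U_W)=(1+\rho)^2 .$$
This is the worst-case error of the model $\hat y=0$. In contrast, $\nu_1(\mathcal U_{\rm iid})=0$ for every $n$.

## VI. Conclusion

The benefit of nonlinear reduced models depends on which input perturbations they must withstand. It is unlimited for i.i.d. inputs and zero under covariance ambiguity. Under Wasserstein ambiguity of the process, it is matched to any fixed accuracy by a constant-factor increase in the linear order. The optimal power of $\kappa$ in that factor, and the case of colored inputs, remain open.

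## Appendix A. Proof of Lemma 4.1

Identify $v\in\ell^2$ with $v(z)=\sum_jv_jz^j$, and let $G(z)=\sum_jG_jz^{-j}$. Let $P_-$ retain the negative powers in a Laurent series on the unit circle. The Hankel operator of a symbol $F$ is $v\mapsto P_-(Fv)$, so $\Gamma$ is the Hankel operator of $G$.

We use the following form of the Adamjan–Arov–Krein–Glover theorem [10], [11]. Let $F$ be a real rational matrix without poles on the circle, whose $(k+1)$-th Hankel singular value is at most $1$. Then there is a real rational $K$ without poles on the circle, with Hankel rank at most $k$, such that $\|F-K\|_\infty\le1$.

**Step 1: from an eigenvalue count to a linear model.** Define $(Dv)_j=\max\{1-j/L,0\}\,v_j$ and
$$\epsilon_L=\|\Gamma^*\Gamma-D\Gamma^*\Gamma D\|+1/L .$$
Since $\Gamma$ is compact and $D\to I$ strongly, $\epsilon_L\to0$.

Let $T=(T_{i-j})\in\mathbb S^q_+$ be block Toeplitz, and suppose that $H-T$ has at most $k$ positive eigenvalues. We claim that some model in $\mathcal L_k$ satisfies
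$$M\preceq T_0+\epsilon_LI. \tag{3}$$

The function $\mu(z)=\frac1L\sum_{0\le i,j<L}T_{i-j}z^{i-j}$ is positive semidefinite on the circle. For $v\in\ell^2$, extended by zero to negative indices, let $v[s]=(v_s,\dots,v_{s+L-1})$. Writing $\oint$ for the mean over the circle, we have
$$\oint v^*\mu v=\frac1L\sum_{s\in\mathbb Z}v[s]^\top Tv[s].$$
Keep only the terms $s=\ell-L$ with $1\le\ell\le L$. Since $T$ is Toeplitz, these are the values of its quadratic form at the truncations $(v_0,\dots,v_{\ell-1},0,\dots,0)$. The average of these truncations is $Dv$. By convexity,
$$\oint v^*\mu v\ge(Dv)^\top T(Dv).$$

The matrix Fejér–Riesz theorem gives $\mu+\epsilon_LI=W^*W$, where $W$ is a real matrix polynomial invertible on the closed disc. Consider the $v$ for which $Dv$ is orthogonal to the positive eigenspace of $H-T$. They form a subspace of codimension at most $k$, on which
$$|\Gamma v|^2\le|\Gamma Dv|^2+\epsilon_L|v|^2\le(Dv)^\top T(Dv)+\epsilon_L|v|^2\le|Wv|^2 .$$
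Multiplication by $W$ is invertible on $\ell^2$. So the $(k+1)$-th Hankel singular value of $GW^{-1}$ is at most $1$.

Take $K$ from the theorem with $F=GW^{-1}$, and set $\hat G=P_-(KW)$. Its Hankel operator is that of $K$ composed with $W$, so it has rank at most $k$. Its coefficients decay exponentially. Hence $\hat G$ is realized in $\mathcal L_k$. For $a\in\mathbb R^m$,
$$a^\top Ma=\big|P_-\big((GW^{-1}-K)Wa\big)\big|^2\le|Wa|^2=a^\top(T_0+\epsilon_LI)a,$$
which proves (3).

**Step 2: minimax.** Let $\beta(T)=\max_{Q\in\mathcal Q}\operatorname{Tr}(T_0Q)$. Let $\mathcal T$ be the set of block Toeplitz $T\succeq0$ with $\beta(T)\le\gamma$. It is convex, and it is compact because $\mathcal Q$ contains a positive definite matrix.

Take $L$ so large that $q>k$ and $\gamma+\epsilon_L\tau<\gamma_k(\mathcal Q)$. By (3), $H-T$ has at least $k+1$ positive eigenvalues for every $T\in\mathcal T$. Thus $\max_{X\in\mathcal X}\operatorname{Tr}((H-T)X)>0$ for every $T\in\mathcal T$.

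The minimax theorem now gives a single $X\in\mathcal X$ with $\operatorname{Tr}(HX)>\operatorname{Tr}(TX)$ for all $T\in\mathcal T$. Rescale $X$ so that $\operatorname{Tr}(HX)=\gamma$. By homogeneity,
$$\operatorname{Tr}(TX)\le\beta(T)\quad\text{for every block Toeplitz }T\succeq0. \tag{4}$$

**Step 3: completion to a white covariance.** Write $S=(S_0,\dots,S_{L-1})$. The convex set
$$\{(Q,0,\dots,0)-S(Y):\ Q\in\mathcal Q,\ Y\succeq0\}$$
is closed, because $\mathcal Q$ is compact and $\operatorname{Tr}Y=\operatorname{Tr}S_0(Y)$. Suppose that it does not contain $S(X)$. Strict separation gives a symmetric block Toeplitz $T$ with
$$\operatorname{Tr}(TX)>\operatorname{Tr}(T_0Q)-\operatorname{Tr}(TY)\qquad\text{for all }Q\in\mathcal Q,\ Y\succeq0 .$$
This forces $T\succeq0$ and $\operatorname{Tr}(TX)>\beta(T)$, contradicting (4). Hence $Z=X+Y$ is $Q$-white for some $Y\succeq0$ and $Q\in\mathcal Q$. ∎

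## Appendix B. Proof of Theorem 3.1

Since $\mathcal L_r\subset\mathcal M_r$, only the lower bound needs proof. We may assume $\gamma_r(\mathcal Q)>0$. Fix $0<\gamma<\gamma_r(\mathcal Q)$ and $\epsilon>0$. Take $L$ from Lemma 4.1 with $k=r$, and take $L'$ with $\|H-H'\|\le\epsilon$. Put $N=L+L'$ and $R=\sqrt{N\tau}$. These numbers do not depend on the model.

Fix a model. We construct the input on successive frames of length $N$. Each frame takes finitely many values, so no measurable selection is needed.

Condition on the input before a frame that starts at time $t_0$, and put $s=t_0+L$. Let $\phi(v)\in\mathbb R^r$ be the state $\hat x_s$ obtained by applying $I_sv$. The map $\phi$ is continuous. By the Borsuk–Ulam theorem, the compact set
$$\mathcal A=\{v:\ |v|=R,\ \phi(v)=\phi(-v)\}$$
meets every $(r+1)$-dimensional subspace. Apply Lemma 4.1 to $\mathcal X=\operatorname{conv}\{vv^\top:v\in\mathcal A\}$. We can write finite sums with nonnegative weights,
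$$NX=\sum_{i\in\mathcal I}\pi_iv^i(v^i)^\top,\qquad N(Z-X)=\sum_{i\in\mathcal I'}\pi_iv^i(v^i)^\top,$$
where every $v^i$ has norm $R$ and $v^i\in\mathcal A$ for $i\in\mathcal I$. Taking traces, the total weight is $N\operatorname{Tr}Q/R^2\le1$.

With probability $\pi_i$, apply $\pm I_sv^i$ on the frame, with a fair sign. With the remaining probability, apply zero.

Each frame is conditionally centered, so different frames are uncorrelated. Within the frame, the conditional lag-$\ell$ correlations sum to $NS_\ell(Z)^\top$. This equals $NQ$ for $\ell=0$ and vanishes otherwise. As $\mathcal Q$ is convex and $|u_t|\le R$, the input belongs to $\mathcal U(\mathcal Q)$.

For $i\in\mathcal I$, both signs give the same model state at time $s$ and the same input for the rest of the frame. They therefore give the same $\hat y_{s+j}$ for $0\le j<L'$. The two true outputs differ by $2(\Gamma v^i)_j$. Averaged over the sign, the squared error on the frame is thus at least $(v^i)^\top H'v^i$. Summing with the weights $\pi_i$ and dividing by $N$ gives
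$$J\ge\operatorname{Tr}(HX)-\epsilon\tau=\gamma-\epsilon\tau .$$
Since $\gamma$ and $\epsilon$ were arbitrary, both assertions follow. ∎

## Appendix C. Proof of Lemma 4.2

Step 1 is Gromov's Borsuk–Ulam theorem for trees, with the standard counting proof. Step 4 is a variance form of his argument that the cells become almost $r$-dimensional [13]–[15]. The new point is to order the cuts backwards in time. With this order, $r$ equations per node control the entire state trajectory.

**Step 1: a zero theorem.** Let $\mathcal V$ be the set of words in $\{+,-\}$ of length less than $d$. These are the internal nodes of a binary tree. An automorphism $\sigma$ of the tree is given by signs $(\sigma_\omega)_{\omega\in\mathcal V}$ through $\sigma(\omega e)=\sigma(\omega)(\sigma_\omega e)$. It acts on families of vectors by $(\sigma a)_{\sigma(\omega)}=\sigma_\omega a_\omega$.

Let $S^r$ be the unit sphere of $\mathbb R^{r+1}$. We claim that every continuous equivariant map $(S^r)^{\mathcal V}\to(\mathbb R^r)^{\mathcal V}$ has a zero.

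The action on $(S^r)^{\mathcal V}$ is free. Indeed, a shortest word with $\sigma_\omega=-1$ is fixed by $\sigma$, and its vector changes sign. Equivariant maps are therefore sections of a vector bundle of rank $r|\mathcal V|$ over the quotient, a closed manifold of the same dimension. The map that deletes the last coordinate of every $a_\omega$ has $2^{|\mathcal V|}$ zeros, all nondegenerate. The group also has order $2^{|\mathcal V|}$, so these zeros form one orbit. The bundle has mod 2 Euler number $1$, and the claim follows.

**Step 2: the partitions.** Choose a finite $\epsilon_1$-net $\mathcal E$, in operator norm, of the linear isometries $\mathbb R^{r+1}\to\mathbb R^q$, and choose an integer $n_0$. Both are specified in Step 4. Divide the levels of the tree into consecutive groups, labelled from the root by $s=N_1,N_1-1,\dots,L$. Each group has $n_0|\mathcal E|$ levels, and each $U\in\mathcal E$ is assigned to $n_0$ of them.

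Given $a\in(S^r)^{\mathcal V}$, define cells $K_\omega$ in the space of $g=(g_L,\dots,g_{N_1})$. The root cell is the whole space. If $\omega$ lies at a level of group $s$ with isometry $U$, put
$$K_{\omega\pm}=\big\{g\in K_\omega:\ \pm\big\langle Ua_\omega,\ g_s-\mathbb E[g_s\mid K_\omega]\big\rangle>0\big\}.$$
Each cell is a product of nonempty open convex sets, because each cut passes through a barycenter. By induction and dominated convergence, the barycenters are continuous in $a$. Also $K_{\sigma(\omega)}(\sigma a)=K_\omega(a)$.

Let $\mathcal F_s$ be generated by the cells at the end of group $s$. Property 1 holds for every $a$. Deeper cuts do not involve $g_s$, so $b_s=\mathbb E[g_s\mid\mathcal F_L]$.

**Step 3: the state.** Each leaf $\lambda$ determines all the $b_s$, hence an input, hence states $\hat x_t(\lambda)$. These states are continuous in $a$. For $\omega$ in group $s$, define
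$$\Phi_\omega(a)=\sum_{\lambda\text{ below }\omega+}\hat x_s(\lambda)-\sum_{\lambda\text{ below }\omega-}\hat x_s(\lambda)\ \in\mathbb R^r .$$
The map $\Phi$ is continuous and equivariant. By Step 1 we can fix $a$ with $\Phi(a)=0$.

Suppose that $\hat x_s$ is $\mathcal F_s$-measurable, as it is for $s=L$. The equations at the last level of group $s$ say that $\hat x_s$ does not depend on the letter at that level. Moving up one level at a time, it depends on no letter of group $s$. So $\hat x_s$ is $\mathcal F_{s+1}$-measurable.

The input at time $s$ involves only the $b_j$ with $j\ge s+1$. Hence $\hat x_{s+1}=f_s(\hat x_s,u_s)$ is also $\mathcal F_{s+1}$-measurable, and the induction continues. From time $N_1$ on, both state and input are deterministic. This proves property 3.

**Step 4: the variance removed.** Fix $s$, and let $V=\operatorname{Cov}(g_s\mid\mathcal F_s)$. A standard Gaussian vector conditioned on an open convex set has covariance at most $I$, by the Brascamp–Lieb inequality [18]. Thus $V\preceq I$.

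Let $\mu_j$ be the conditional mean of $g_s$ given the cell at level $j$. This is a martingale, so $\sum_j\mathbb E|\mu_{j+1}-\mu_j|^2\le q$. Given $U\in\mathcal E$, some level $j$ of group $s$ that carries $U$ therefore has $\mathbb E|\mu_{j+1}-\mu_j|^2\le q/n_0$.

Let $v=Ua_\omega$ be the random unit normal at that level, and put $Y=\langle v,g_s-\mu_j\rangle$. The sign of $Y$ is known at level $j+1$, so
$$\mathbb E|Y|=\mathbb E|\langle v,\mu_{j+1}-\mu_j\rangle|\le\sqrt{q/n_0}.$$
Also $\mathbb EY^4\le16\,\mathbb E|g_s|^4$. Since $v$ and $\mu_j$ are $\mathcal F_s$-measurable, Hölder's inequality gives
$$\mathbb E\lambda_{\min}(U^\top VU)\le\mathbb E[v^\top Vv]\le\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}\le c_qn_0^{-1/3},$$
where $c_q$ depends only on $q$.

By the Courant–Fischer theorem and $V\preceq I$, the $(r+1)$-th largest eigenvalue of $V$ is at most $2\epsilon_1+\sum_{U\in\mathcal E}\lambda_{\min}(U^\top VU)$. Therefore
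$$\mathbb E|g_s-b_s|^2=\mathbb E\operatorname{Tr}V\le r+q\big(2\epsilon_1+|\mathcal E|c_qn_0^{-1/3}\big).$$
This bound holds for every $a$. Choosing $\epsilon_1$ small and then $n_0$ large proves property 2. ∎

## Appendix D. Proof of Theorem 3.2

Here $\mathcal Q=\mathbb G$, so $\tau\le\kappa^2\rho^2$. Fix a model in $\mathcal M_r$.

**Proof of (1).** The upper bound follows from Section II. For the lower bound, apply Theorem 3.1 to $c\,\mathbb G$ with $c$ large. It gives a white input of asymptotic mean power at most $c\tau$ and error at least $c\gamma_r-1$.

Toss one coin at time zero. With probability $p=\rho^2/(c\tau+\operatorname{Tr}\bar Q)$ use this input, and otherwise use an independent nominal sequence $w$. The result is white. Its asymptotic mean-square distance from $w$ is at most $p(c\tau+\operatorname{Tr}\bar Q)=\rho^2$. Its error is at least $p(c\gamma_r-1)$, which tends to $\gamma_r\rho^2/\tau\ge\kappa^{-2}\gamma_r$ as $c\to\infty$.

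**Proof of (2).** We may assume $\gamma_k>0$. Fix $0<\gamma<\gamma_k$, and take $L$ from Lemma 4.1.

*Step 1: a pulse covariance with no dominant direction.* Put $K=H+(\gamma/\tau)I$ and
$$\mathcal X=\{K^{-1/2}\Pi K^{-1/2}:\ 0\preceq\Pi\preceq I,\ \operatorname{Tr}\Pi=k+1\}.$$
This set satisfies the hypothesis of Lemma 4.1. Given a $(k+1)$-dimensional subspace, take for $\Pi$ the orthogonal projector onto its image under $K^{1/2}$.

Let $X_0,Z_0,Q_0$ be supplied by the lemma. Since $\operatorname{Tr}X_0\le\operatorname{Tr}Z_0\le\tau$, we have $\operatorname{Tr}(KX_0)\le2\gamma$. The form of $\mathcal X$ then gives
$$\|X_0^{1/2}KX_0^{1/2}\|=\|K^{1/2}X_0K^{1/2}\|\le\frac{2\gamma}{k+1}.$$

Fix $0<\alpha<(1+2\kappa\sqrt\delta)^{-2}$, and set
$$X=\alpha X_0,\qquad Q=\alpha Q_0+(1-\alpha)\bar Q,\qquad Z=\alpha Z_0+(1-\alpha)\operatorname{diag}(\bar Q,0,\dots,0).$$
Then $Z\succeq X$, $Z$ is $Q$-white, and $d_G(Q,\bar Q)\le\sqrt\alpha\,\rho$. Moreover,
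$$\operatorname{Tr}(HX)=\alpha\gamma,\qquad\|X^{1/2}HX^{1/2}\|\le\frac{2\alpha\gamma}{k+1},\qquad\|X\|\le\frac{2\alpha\tau}{k+1}. \tag{5}$$

Let $\epsilon>0$ be small, and take $L'$ with $\|H-H'\|\le\epsilon$. Run Algorithm 1 on successive frames with fresh randomness. The applied input takes finitely many values on each frame, so only finitely many states can occur at the start of a frame. Computations on a frame are conditional on the earlier frames.

*Step 2: the input is admissible.* The sequence $\bar u$ is Gaussian and $Z$ is $Q$-white, so $\bar u$ is i.i.d. $\mathcal N(0,Q)$. The vector $\eta$ is independent of $g_L,\dots,g_{N_1}$. Condition on the cell of $\eta$ and on the atom of $\mathcal F_L$. By property 1, the vectors $\eta,g_L,\dots,g_{N_1}$ remain independent, and their means are $\eta',b_L,\dots,b_{N_1}$.

Thus $u'$ is a conditional expectation of $\bar u$. It is centered, with covariance $I_N\otimes Q-\Delta$. Conditional independence, property 2 and (5) give
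$$\operatorname{Tr}\Delta=\mathbb E|\eta-\eta'|^2+\sum_s\mathbb E|X^{1/2}(g_s-b_s)|^2\le\epsilon+N\frac{2\alpha\tau(r+\epsilon)}{k+1}.$$

Step 4 of the algorithm adds an independent centered vector of covariance $\Delta$. So $u$ has covariance $I_N\otimes Q$ on the frame, and $\mathbb E|u-\bar u|^2=2\operatorname{Tr}\Delta$. Since frames are conditionally centered, all samples of $u$ are uncorrelated and have covariance $Q$.

Couple each $\bar u_t$ optimally with $w_t\sim\mathcal N(0,\bar Q)$, independently over $t$. By Minkowski's inequality, the asymptotic root-mean-square distance per sample between $u$ and $w$ is at most
$$\sqrt\alpha\,\rho+\Big(2\epsilon+\frac{4\alpha\tau(r+\epsilon)}{k+1}\Big)^{1/2}.$$
As $\epsilon\to0$, this tends to a number at most $\sqrt\alpha\,\rho\,(1+2\kappa\sqrt\delta)<\rho$. Hence $u\in\mathcal U_W$ for all small $\epsilon$, whatever the value of $N$.

*Step 3: the error.* Consider the input $u'$, and condition on $\eta'$. For $t\ge L$, both $\hat x_t$ and $u'_t$ are $\mathcal F_{t+1}$-measurable, and hence so is $\hat y_t$. So are the contributions to $y_t$ of the earlier frames, of $\eta'$, and of the pulses with $s>t$. Therefore
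$$y_t-\hat y_t=\xi_t+\sum_{L\le s\le\min\{t,N_1\}}(\Gamma X^{1/2}b_s)_{t-s},$$
where $\xi_t$ is $\mathcal F_{t+1}$-measurable.

The vector $g_s$ is independent of $\mathcal F_{s+1}$, so $\mathbb E[b_s\mid\mathcal F_{s+1}]=0$. The terms on the right are thus mutually orthogonal. Put $\Lambda=X^{1/2}H'X^{1/2}$. Summing over $t$ gives
$$\sum_{t<N}\mathbb E|y_t-\hat y_t|^2\ge\sum_{s=L}^{N_1}\mathbb E[b_s^\top\Lambda b_s].$$
By property 2 and (5),
$$\mathbb E[b_s^\top\Lambda b_s]=\operatorname{Tr}\Lambda-\mathbb E[(g_s-b_s)^\top\Lambda(g_s-b_s)]\ge\alpha\Big(\gamma-\epsilon\tau-\frac{2\gamma(r+\epsilon)}{k+1}\Big).$$

The input $u'$ is applied on an independent event of probability $1-\epsilon$. Consequently
$$J\ge(1-\epsilon)\,\frac{N-L-L'}{N}\,\alpha\Big(\gamma-\epsilon\tau-\frac{2\gamma(r+\epsilon)}{k+1}\Big).$$
Let $N\to\infty$, then $\epsilon\to0$, then $\alpha\uparrow(1+2\kappa\sqrt\delta)^{-2}$, and finally $\gamma\uparrow\gamma_k$. This proves (2). ∎

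## Appendix E. Proof of Proposition 3.4

Take $y_{t+1}=u_t$, $m=2dr$, $\bar Q=I$ and $\rho=\theta\sqrt m$, where $\theta=1/(\kappa-1)\le2/\kappa$. The order $r\ge6$ will be chosen large. For a model in $\mathcal L_{dr}$, the matrix $\hat C\hat B$ has rank at most $m/2$. Hence $\gamma_{dr}\ge m/2$.

Put $a=1/(100d)$. Let $\psi:\mathbb R\to\mathbb R$ round to the nearest integer when $\operatorname{dist}(x,\mathbb Z+\frac12)\ge a$, and interpolate linearly elsewhere. Then $|\psi(x)-x|\le1$. Apply $\psi$ to vectors coordinatewise.

The open set $B_\lambda=\{x:\operatorname{dist}(x/\lambda,\mathbb Z+\frac12)<2a\}$ has standard Gaussian measure at most $8a<1/(12d)$. This holds because the density decreases in $|x|$. Let $K$ be the set of $w\in\mathbb R^m$ that have, for every $\lambda\ge\theta$, at most $m/(12d)$ coordinates in $B_\lambda$. The set $K$ is closed and contains $0$.

On any fixed bounded interval, the sets $B_\lambda$ with $\lambda\ge\theta$ are unions of boundedly many intervals. The Glivenko–Cantelli theorem therefore gives $\mathbb P(w\in K)\to1$ for $w\sim\mathcal N(0,I_m)$ as $r\to\infty$. By the Cauchy–Schwarz inequality, $\mathbb E[|w|^2\mathbf 1_{w\notin K}]=o(m)$. Choose $r$ so that this quantity is at most $\rho^2$.

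Define the continuous scale
$$\lambda(u)=\theta+a^{-1}\sqrt{12d/m}\ \operatorname{dist}(u,K).$$
At most $m/(12d)$ coordinates of $u$ differ by more than $a\lambda(u)$ from those of a nearest point of $K$. So, for every $u$, the vector $\psi(u/\lambda(u))$ has at most $m/(6d)=r/3$ noninteger coordinates.

Differences of such vectors lie in countably many linear subspaces of dimension at most $2r/3+1\le r-1$. A generic $(r-1)\times m$ matrix $\Omega$ is injective on each of these subspaces. Use the continuous update
$$\hat x_{t+1}=\big(\lambda(u_t),\ \Omega\,\psi(u_t/\lambda(u_t))\big)\in\mathbb R^r .$$
The output $\hat y_{t+1}=\lambda(u_t)\psi(u_t/\lambda(u_t))$ is a Borel function of this state, because a continuous injection on a $\sigma$-compact set has a Borel inverse. The squared error is at most
$$m\lambda(u_t)^2\le2\rho^2+24\,d\,a^{-2}\operatorname{dist}(u_t,K)^2 .$$

Finally, $\operatorname{dist}(u_t,K)\le|u_t-w_t|+|w_t|\mathbf 1_{w_t\notin K}$. On $\mathcal U_W$ this gives $J\le(2+96\cdot10^4d^3)\rho^2$. Since $\rho^2=\theta^2m\le8\kappa^{-2}\gamma_{dr}$, the proposition follows. ∎

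## Appendix F. Proof of Theorem 3.5

Fix integers $N,d\ge2$ and $\epsilon\in(0,1]$. Put $a=\epsilon/\sqrt m$ and $\bar G=\sum_j\|G_j\|$. Divide time into frames of length $N$, and give frame $i$ the offset $o=(i\bmod d)/d$.

Call $x\in\mathbb R$ *critical* for the offset $o$ if $\operatorname{dist}(x/a-o,\mathbb Z)<1/(2d)$. Each real number is critical for at most one offset. The coordinatewise quantizer $\chi(u)=a(\lfloor u/a-o\rfloor+o)$ satisfies $|\chi(u)-u|\le\epsilon$. It is locally constant on the closed set of vectors with no critical coordinate.

For each offset, assign distinct real codes to the words $\omega=(\chi_1,\dots,\chi_j)$ of quantizer values with $j<N$. Choose them so that the empty word has code $0$ and
$$\sum_i|\chi_i|\le c(\omega)\le1+\sum_i|\chi_i| .$$
A bounded interval contains only finitely many codes.

For words of length at most $N-2$ and inputs $u$ with no critical coordinate, put $f(c(\omega),u)=c(\omega\chi(u))$. This function is continuous on a closed set and satisfies $|f(x,u)|\le|x|+|u|+2$. By Tietze's theorem and clipping, it extends continuously to $\mathbb R\times\mathbb R^m$ with the same bound.

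Start at $\hat x_0=0$. Use this update except at the last step of each frame, where the state is reset to zero. At the state $c(\chi_1,\dots,\chi_j)$, output $\sum_{i=1}^jG_i\chi_{j+1-i}$. At a state that is not a code, output zero. Then $|\hat y_t|\le\bar G|\hat x_t|$ always holds.

Let $u\in\mathcal U_{\rm iid}$. Split $y_t=y_t^{\rm old}+y_t^{\rm new}$ into the contributions of earlier frames and of the current frame. At position $j$ of a frame,
$$\mathbb E|y_t^{\rm old}|^2\le\tau\sum_{i>j}\|G_i\|^2 .$$
If the frame has no critical coordinate, then $|y^{\rm new}_t-\hat y_t|\le\bar G\epsilon$. In every case,
$$|y^{\rm new}_t-\hat y_t|\le2\bar G\Big(N+\sum_{s\text{ in the frame}}|u_s|\Big).$$

The input has the same law on every frame, and each realization has a critical coordinate for at most $mN$ of the $d$ offsets. Averaging over the offsets gives
$$J\le\frac{2\tau}N\sum_ii\|G_i\|^2+2\bar G^2\epsilon^2+\frac{8m\bar G^2N^3(1+\sqrt\tau)^2}{d},$$
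uniformly on $\mathcal U_{\rm iid}$. Choosing $N$ large, $\epsilon$ small and then $d$ large makes this arbitrarily small. ∎

## References

[1] L. Liu, Y. Kawano, Y. Dou and M. Cao, "Distributionally robust model order reduction for linear systems," arXiv:2503.23922, 2025.

[2] D. C. Hyland and D. S. Bernstein, "The optimal projection equations for model reduction and the relationships among the methods of Wilson, Skelton, and Moore," *IEEE Trans. Automat. Control*, vol. 30, 1985.

[3] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit and D. Kuhn, "Distributionally robust linear quadratic control," arXiv:2305.17037, 2023.

[4] J. S. Hesthaven, B. Peherstorfer and B. Unger, "Nonlinear model reduction for transport-dominated problems," arXiv:2602.01397, 2026.

[5] P. Buchfink, S. Glas and B. Haasdonk, "Approximation bounds for model reduction on polynomially mapped manifolds," arXiv:2312.00724, 2023.

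[6] R. A. DeVore, R. Howard and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[7] M. D. Kvalheim and E. D. Sontag, "Why should autoencoders work?," arXiv:2310.02250, 2023.

[8] L. Baratchart and F. Seyfert, "An $L^p$ analog to AAK theory for $p\ge2$," *J. Funct. Anal.*, vol. 191, 2002.

[9] L. Baratchart, S. Chevillard and T. Qian, "Minimax principle and lower bounds in $H^2$-rational approximation," arXiv:1501.01161, 2015.

[10] V. M. Adamjan, D. Z. Arov and M. G. Krein, "Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem," *Math. USSR Sbornik*, vol. 15, 1971.

[11] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

[12] G. A. Latham and B. D. O. Anderson, "Frequency-weighted optimal Hankel-norm approximation of stable transfer functions," *Systems Control Lett.*, vol. 5, 1985.

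[13] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geom. Funct. Anal.*, vol. 13, 2003.

[14] Y. Memarian, "On Gromov's waist of the sphere theorem," arXiv:0911.3972, 2009.

[15] B. Klartag, "Convex geometry and waist inequalities," *Geom. Funct. Anal.*, vol. 27, 2017.

[16] M. Gelbrich, "On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces," *Math. Nachr.*, vol. 147, 1990.

[17] L. Ljung, *System Identification: Theory for the User*, 2nd ed., Prentice Hall, 1999.

[18] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.
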